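\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,float}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}

\title{Learning linear separators under log-concave distributions:\\
a short proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Balcan and Long that, under a
zero-mean log-concave distribution in $\R^d$, with probability $1-\delta$
every homogeneous linear separator consistent with
$O((d+\log(1/\delta))/\epsilon)$ random examples has error at most
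$\epsilon$. The proof compares the training errors of two randomly chosen
hypotheses. It needs no VC theory, no covering argument, no induction over
scales, and no estimate of the disagreement outside a margin.

The same argument gives their label complexity bound for margin-based active
learning. It also extends both results to $\beta$ log-concave distributions
for every constant $\beta$, where the original analysis required $\beta$ to
be small.
\end{abstract}

\noindent{\bf Keywords:} PAC learning, active learning, ERM, linear
separators, log-concave distributions.

\section{Introduction}

The most basic way to learn a linear separator is to output any separator that
fits the training data. By the classical bound of \citet{BEHW89}, this achieves
error $\epsilon$ with probability $1-\delta$ from
$O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples in $\R^d$.
\citet{BL13} showed that, for separators through the origin and zero-mean
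log-concave data, the factor $\log(1/\epsilon)$ can be deleted. The resulting
bound is optimal, and it settled a question that had been open for
polynomial-time algorithms even under the uniform distribution on the ball
\citep{Lon95,Lon03,BLL09}. In this paper we derive their theorem, at full
strength, from an elementary convexity argument.

\smallskip
\noindent{\bf Passive Learning}~
The original proof \citep[Theorem~6]{BL13} simulates an active learner for
about $\log(1/\epsilon)$ rounds. Each round splits the space into a band
around the current hypothesis and its complement. A structural theorem (their
Theorem~4) handles the complement, the VC theorem handles the band, and a
Chernoff bound counts the examples in the band. The failure probabilities of
the rounds are then chosen so that the sample sizes have the right sum.
\citet{Han16} recovered the result from a bound for general VC classes in
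terms of a quantity of \citet{ZC14}. His proof is also an induction that
applies the VC theorem in a subregion, and the bound on that quantity for
log-concave distributions rests on the same structural theorem. These are the
two proofs that we know of.

Our proof uses none of these steps. It consists of a standard comparison
between error and angle (Lemma~\ref{l:wedge}), followed by one probability
estimated in two ways (Theorem~\ref{t:key}). We prove both in full.

\smallskip
\noindent{\bf Active Learning}~
\citet[Theorem~5]{BL13} also proved that the margin-based algorithm of
\citet{BBZ07} needs only
$O((d+\log(1/\delta)+\log\log(1/\epsilon))\log(1/\epsilon))$ labels under an
isotropic log-concave distribution. We obtain this by applying
Theorem~\ref{t:key} once in each round of the algorithm. Here too, neither the
structural theorem nor the VC theorem is needed.

\smallskip
\noindent{\bf Techniques}~
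Averaging a weight vector with a consistent one never adds a training mistake.
Suppose that some consistent hypothesis lies at distance $r$ from the target,
and average it with each member of a small ball around the target. This gives
a ball of hypotheses that are far from the target, but that fit the sample at
least as well as their counterparts near the target. So a single bad
consistent hypothesis makes an $e^{-O(d)}$ fraction of all hypotheses at that
scale look good. On the other hand, a far hypothesis chosen without seeing the
$m$ examples ties or beats a near one with probability only $e^{-\Omega(mr)}$.
Hence a bad consistent hypothesis exists with probability at most
$e^{O(d)-\Omega(mr)}$.

Several of the ingredients are familiar. Replacing a union bound by a ratio of
volumes is the idea of PAC-Bayesian analysis \citep{McA99}; it was applied to
the set of consistent separators by \citet{HG00}, and localized by
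\citet{Cat07}. Comparisons of near and far hypotheses underlie the bounds of
\citet{Lon03} and \citet{BLL09} for learners restricted to a finite net. The
reduction to one scale by star-shapedness is standard \citep{BBM05}. The step
we have not found in earlier work is the averaging step, which makes such a
comparison control \emph{every} consistent separator.

\smallskip
\noindent{\bf Nearly log-concave distributions}~
The only estimate on the density that we need is a lower bound near the
origin, in dimension at most three. For log-concave distributions this is a
known fact from \citet{LV07}, on which the earlier proofs also rely. In
Section~\ref{s:more} we prove it directly from the Pr\'ekopa--Leindler
inequality, for $\beta$ log-concave distributions with any fixed $\beta$. This
removes the assumption of \citet[Theorem~12]{BL13} that $\beta$ is small. We
do not revisit their lower bounds or their results on noisy labels. Further
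related work is discussed in Appendix~\ref{a:related}.

\section{Preliminaries and Notation}

Throughout, $d\ge2$. A nonzero vector $w\in\R^d$ is identified with the
\emph{separator} $x\mapsto\sign(w\cdot x)$, where $\sign(0)=1$. Examples are
drawn independently from a distribution $D$ on $\R^d$ and are labeled by a
target separator $w^*$ with $\|w^*\|=1$. The error of $w$ is
\[
\err_D(w)=\P_{x\sim D}[\sign(w\cdot x)\ne\sign(w^*\cdot x)].
\]
A separator is \emph{consistent} with a sample if it labels all of its
examples correctly. A passive learner receives every label, and an active
learner receives only those it requests.

We write $\theta(u,w)$ for the angle between $u$ and $w$, and $x_V$ for the
orthogonal projection of $x$ onto a subspace $V$. Let
$H=\{v:v\cdot w^*=0\}$. A vector $w$ has $\theta(w,w^*)=\arctan r$ exactly
when it is a positive multiple of $w^*+v$ for some $v\in H$ with $\|v\|=r$.

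\section{Log-Concave Densities}
\label{s:lc}

In this section we check that, near the target, error and distance agree up to
constant factors.

\begin{definition}
A distribution is log-concave if it has a density $f$ for which $\log f$ is
concave. A distribution is isotropic if it has mean zero and identity
covariance matrix.
\end{definition}

Marginals of an isotropic log-concave distribution are isotropic and
log-concave, and an isotropic log-concave density on $\R^n$ is at least
$2^{-8n}$ on the ball $\|x\|\le1/9$ \citep[Theorems~5.1 and~5.14]{LV07}. We
use only the following consequence, which is proved independently in
Section~\ref{s:more}.

\begin{lemma}
\label{l:floor}
There is an absolute constant $a\in(0,1]$ such that, if $D$ is isotropic
log-concave and $V$ is a subspace of dimension $2$ or $3$, then the density
$f$ of $x_V$ satisfies $f(x)\ge a$ whenever $\|x\|\le a$.
\end{lemma}

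Estimates like the next one are well known. Part~(a) is the usual projection
argument, as in \citet[Lemma~3]{BL13}.

\begin{lemma}
\label{l:wedge}
There are absolute constants $0<c_1\le1\le c_2$ with the following property.
Let $D$ be isotropic log-concave, let $u$ be a unit vector, and let $v\perp u$
with $0<\|v\|\le1$. Let $\Delta$ be the set on which $u$ and $u+v$ disagree.
Then:
\begin{enumerate}
\item[(a)] $\P_{x\sim D}[x\in\Delta,\ \|x_V\|\le1]\ge c_1\|v\|$ for every
subspace $V\ni u,v$ of dimension $2$ or $3$;
\item[(b)] $\P_{x\sim D}[x\in\Delta]\le c_2\|v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Membership in $\Delta$ depends only on $x_V$. The set $\Delta\cap V$ is a
double wedge of angle $\alpha=\arctan\|v\|\in[\|v\|/2,\|v\|]$, so it occupies
a fraction $\alpha/\pi$ of each sphere in $V$ about the origin.

(a) The ball of radius $a$ in $V$ has volume at least $\pi a^3$. By
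Lemma~\ref{l:floor}, the probability is at least $a^4\alpha$.

(b) Let $V$ be the plane spanned by $u$ and $v$, let $f$ be the density of
$x_V$, and fix a point $x\in V$. For $\|y\|\le a$, log-concavity gives
$f((x+y)/2)\ge\sqrt{af(x)}$. These midpoints fill a disc with center $x/2$ and
area $\pi a^2/4$, on which the convex function $1+4\|z\|^2$ has average at
least $1+\|x\|^2$. By isotropy,
\[
9=\int_V(1+4\|z\|^2)f(z)\,dz\ \ge\ \frac{\pi a^2}{4}\,(1+\|x\|^2)\sqrt{af(x)}.
\]
So, for an absolute constant $A\ge1$,
\begin{equation}
\label{e:upper}
f(x)\le A\,(1+\|x\|^2)^{-2}.
\end{equation}
The right side is rotation invariant and has integral $\pi A$. Thus $\Delta$
has probability at most $A\alpha$. We may take $c_1=a^4/2$ and $c_2=\pi A$.
\end{proof}

\section{Passive Learning}
\label{s:passive}

We now show that the comparison of error with distance is all that is needed.
The following theorem does not assume log-concavity.

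\begin{theorem}
\label{t:key}
Let $P$ be a distribution on $\R^d$ with $P(H)=0$, and let $r,\lambda>0$ and
$K\ge1$. Assume that
\begin{equation}
\label{e:linear}
\lambda\|v\|\ \le\ \err_P(w^*+v)\ \le\ K\lambda\|v\|
\qquad\text{for all $v\in H$ with $\|v\|\le r$.}
\end{equation}
Then, except with probability at most $(32K)^d\,e^{-m\lambda r/16}$, every
separator $w$ consistent with $m\ge1$ examples drawn from $P$ has
$\theta(w,w^*)<\arctan r$.
\end{theorem}

\begin{proof}
For $v\in H$, let $N(v)$ be the number of training mistakes of $w^*+v$. The
weight vectors that label a given example correctly form a convex cone.
Therefore
\begin{equation}
\label{e:average}
N(v)=0\quad\Longrightarrow\quad
N\Big(\frac{v+h}{2}\Big)\le N(h)\ \text{ for all $h\in H$.}
\end{equation}

Call the sample \emph{bad} if $N(v)=0$ for some $v\in H$ with $\|v\|=r$.
Almost surely $-w^*$ is inconsistent, because $P(H)=0$. In that case, if some
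consistent $w$ has $\theta(w,w^*)\ge\arctan r$, then the segment from $w^*$ to
$w$ avoids the origin and contains a consistent vector at angle exactly
$\arctan r$, so the sample is bad. It thus suffices to bound
$\P[\text{bad}]$.

Draw $g$ and $z$ uniformly from the ball and the shell
\[
G=\Big\{g\in H:\|g\|\le\frac{r}{16K}\Big\},\qquad
Z=\Big\{z\in H:\frac r4\le\|z\|\le r\Big\},
\]
independently of each other and of the sample. We estimate
$\P[N(z)\le N(g)]$ in two ways.

First, fix $g$ and $z$. Let $\xi,\zeta\in\{0,1\}$ indicate that $w^*+g$ and
$w^*+z$, respectively, misclassify one random example. By (\ref{e:linear}),
$\E\xi\le\lambda r/16$ and $\E\zeta\ge\lambda r/4$. Checking the four cases
shows that $2^{\xi-\zeta}\le1+\xi-\zeta/2$. Hence
\begin{equation}
\label{e:small}
\P[N(z)\le N(g)]\le\E\,2^{N(g)-N(z)}=\big(\E\,2^{\xi-\zeta}\big)^m
\le\Big(1-\frac{\lambda r}{16}\Big)^m\le e^{-m\lambda r/16}.
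\end{equation}

Next, fix instead a bad sample, and a vector $v$ that makes it bad. The ball
$(v+G)/2$ has center $v/2$ and radius $r/(32K)$, so it lies in $Z$. Since $Z$
lies in a ball of radius $r$ and $\dim H=d-1$, the point $z$ falls in
$(v+G)/2$ with probability at least $(32K)^{-(d-1)}$. Given that it does,
$z=(v+h)/2$, where $h$ is uniform on $G$ and independent of $g$. By symmetry,
$N(h)\le N(g)$ with probability at least $1/2$, and $N(z)\le N(h)$ by
(\ref{e:average}). Averaging over the sample, we get
\begin{equation}
\label{e:large}
\P[N(z)\le N(g)]\ \ge\ \tfrac12(32K)^{-(d-1)}\,\P[\text{bad}].
\end{equation}
Comparing (\ref{e:small}) with (\ref{e:large}) completes the proof.
\end{proof}

The theorem of Balcan and Long follows at once.

\begin{theorem}
\label{t:passive}
There is an absolute constant $C$ such that the following holds. Let $D$ be a
zero-mean log-concave distribution on $\R^d$, let $\epsilon,\delta\in(0,1)$,
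and let $m\ge C(d+\ln(1/\delta))/\epsilon$. Then, with probability at least
$1-\delta$, every separator consistent with $m$ random examples has error at
most $\epsilon$.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $D$. The change of variables
$x\mapsto\Sigma^{-1/2}x$, $w\mapsto\Sigma^{1/2}w$ preserves all labels, so we
may assume that $D$ is isotropic. By Lemma~\ref{l:wedge},
condition~(\ref{e:linear}) holds with $\lambda=c_1$, $K=c_2/c_1$ and
$r=\epsilon/c_2$, and every $w$ with $\theta(w,w^*)<\arctan r$ has error at
most $c_2r=\epsilon$. The failure probability in Theorem~\ref{t:key} is
$(32K)^de^{-m\epsilon/(16K)}$, which is at most $\delta$ for
$C=16K\ln(32K)$.
\end{proof}

We close the section with two remarks.
\begin{enumerate}
\item[(1)] Linear programming finds a consistent separator, so the bound is
attained in polynomial time.
\item[(2)] For the uniform distribution on the ball, Section~\ref{s:lc} is
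unnecessary, because $\err_D(w^*+v)=(\arctan\|v\|)/\pi$. For
$\epsilon\le1/4$, Theorem~\ref{t:key} with $\lambda=1/4$, $K=4/\pi$ and
$r=\pi\epsilon$ shows that $m\ge(76d+21\ln(1/\delta))/\epsilon$ suffices.
\end{enumerate}

\section{Active Learning}
\label{s:active}

In this section we analyze Algorithm~\ref{alg:margin}, which is due to
\citet{BBZ07}. We will see that condition~(\ref{e:linear}) survives
conditioning on the band in which labels are requested, with the same $K$ and
with $\lambda r$ bounded below by a constant. The sample sizes and the
allocation of the failure probability follow \citet{BL13}.

\begin{algorithm}
{\bf Input}: sample sizes $m_1,\dots,m_s$ and margins $b_1,\dots,b_{s-1}$.

Set $S_1=\R^d$. For $k=1,\dots,s$:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item draw points from $D$ until $m_k$ of them lie in $S_k$, and request the
labels of those $m_k$ points;
\item choose any unit vector $\hat w_k$ consistent with all labels received so
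far;
\item if $k<s$, set $S_{k+1}=\{x:|\hat w_k\cdot x|<b_k\}$.
\end{itemize}
{\bf Output}: $\hat w_s$.
\caption{Margin-based active learning}
\label{alg:margin}
\end{algorithm}

\begin{theorem}
\label{t:active}
There is an absolute constant $C'$ such that the following holds. Let $D$ be
isotropic log-concave on $\R^d$, let $\epsilon\in(0,1/4)$, and let
$\delta\in(0,1)$. Run Algorithm~\ref{alg:margin} with
\[
s=\Big\lceil\log_2\frac{c_2}{\epsilon}\Big\rceil,\qquad
b_k=\frac{2}{2^k},\qquad
m_k=\Big\lceil C'\Big(d+\ln\frac{1+s-k}{\delta}\Big)\Big\rceil.
\]
Then $\err_D(\hat w_s)\le\epsilon$ with probability at least $1-\delta$, and
the algorithm requests
$O((d+\log(1/\delta)+\log\log(1/\epsilon))\log(1/\epsilon))$ labels.
\end{theorem}

\begin{proof}
We show by induction that $\theta(\hat w_k,w^*)<\arctan2^{-k}$, except with a
small probability in each round. Fix $k$, condition on the earlier rounds, and
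suppose that they succeeded. Put $r=2^{-k}$ and $p=D(S_k)$. Integrating
(\ref{e:upper}) over a strip shows that a band $\{x:|u\cdot x|<b\}$ with
$\|u\|=1$ has mass at most $\pi Ab=c_2b$. Since $b_{k-1}=4r$, this gives
$p\le4c_2r$. The same bound is trivial for $k=1$.

Let $v\in H$ with $0<\|v\|\le r$, and let $\Delta$ be the set on which $w^*$
and $w^*+v$ disagree. We claim that
\begin{equation}
\label{e:band}
c_1\|v\|\le D(\Delta\cap S_k)\le c_2\|v\|.
\end{equation}
Lemma~\ref{l:wedge} gives the upper bound, and also the lower bound for $k=1$.
For $k>1$, let $V$ be the span of $w^*$, $v$ and $\hat w_{k-1}$. If
$x\in\Delta$ and $\|x_V\|\le1$, then $|w^*\cdot x|\le|v\cdot x|\le r$, and so
\[
|\hat w_{k-1}\cdot x|\le|w^*\cdot x|+\|\hat w_{k-1}-w^*\|\le r+2r<b_{k-1}.
\]
Thus every such $x$ lies in $S_k$, and Lemma~\ref{l:wedge}(a) proves the
claim.

By (\ref{e:band}), the distribution $P=D(\,\cdot\mid S_k)$ satisfies
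(\ref{e:linear}) with $\lambda=c_1/p$ and $K=c_2/c_1$, and
$\lambda r\ge1/(4K)$. Take $C'=64K\ln(64K)$. By Theorem~\ref{t:key}, round $k$
fails with probability at most
\[
(32K)^de^{-m_k/(64K)}\le\frac{\delta}{2(1+s-k)^2}.
\]
These probabilities sum to less than $\delta$. If no round fails, then
$\err_D(\hat w_s)\le c_22^{-s}\le\epsilon$ by Lemma~\ref{l:wedge}(b). The
number of labels is $\sum_km_k=O(s(d+\log(s/\delta)))$.
\end{proof}

The algorithm also uses few unlabeled examples. By Lemma~\ref{l:wedge}(a) with
$u=\hat w_{k-1}$ and $\|v\|=b_{k-1}$, we always have $D(S_k)\ge c_1b_{k-1}$
for $k>1$. So the expected number of points drawn is
$O(\sum_k2^km_k)=O((d+\log(1/\delta))/\epsilon)$, where we used
$\sum_{j\ge0}2^{-j}\ln(1+j)<\infty$.

\section{More Distributions}
\label{s:more}

We now treat the nearly log-concave distributions of \citet{AK91}. The case
$\beta=0$ of this section supplies the promised proof of Lemma~\ref{l:floor}.

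\begin{definition}
Let $\beta\ge0$. A distribution is $\beta$ log-concave if it has a density $f$
with $f(\tau x+(1-\tau)y)\ge e^{-\beta}f(x)^\tau f(y)^{1-\tau}$ for all $x,y$
and all $\tau\in(0,1)$.
\end{definition}

We use the Pr\'ekopa--Leindler inequality \citep[see][]{Gar02}: if
$\tau\in(0,1)$ and $f_0,f_1,f_2\ge0$ are measurable functions on $\R^n$ with
$f_0(\tau x+(1-\tau)y)\ge f_1(x)^\tau f_2(y)^{1-\tau}$ for all $x,y$, then
$\int f_0\ge(\int f_1)^\tau(\int f_2)^{1-\tau}$. Applied to parallel sections
of the density, it shows that marginals of a $\beta$ log-concave distribution
$D$ are $\beta$ log-concave. Applied to restrictions of the density, it shows
that, for Borel sets with $B_0\supseteq\tau B_1+(1-\tau)B_2$,
\begin{equation}
\label{e:sets}
D(B_0)\ge e^{-\beta}D(B_1)^\tau D(B_2)^{1-\tau}.
\end{equation}

The next proof begins with a tail bound in the manner of \citet{Bor74}. It
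ends with Carath\'eodory's theorem, which \citet{BL13} also used for these
distributions.

\begin{lemma}
\label{l:floor.beta}
For every $\beta\ge0$ there is an $a\in(0,1]$ such that every isotropic
$\beta$ log-concave density $f$ on $\R^n$, $n\le3$, satisfies $f(x)\ge a$
whenever $\|x\|\le a$.
\end{lemma}

\begin{proof}
Let $X$ have density $f$. Fix a unit vector $u$, and put $Y=u\cdot X$ and
$\sigma=\E|Y|$. We first bound $\sigma$ from below. For $t\ge8$ we have
$\frac13t\sigma+\frac23(-2\sigma)\ge t\sigma/6$. So Markov's inequality and
(\ref{e:sets}) give
\[
\frac6t\ \ge\ \P[Y\ge t\sigma/6]\ \ge\
e^{-\beta}\,\P[Y\ge t\sigma]^{1/3}\,\P[Y\ge-2\sigma]^{2/3}.
\]
Since $\P[Y\ge-2\sigma]\ge1/2$, it follows that
$\P[Y\ge t\sigma]\le864\,e^{3\beta}t^{-3}$. The same holds for $-Y$, so
\begin{equation}
\label{e:moments}
\E Y^2=\sigma^2\int_0^\infty2t\,\P[|Y|\ge t\sigma]\,dt
\le(64+432\,e^{3\beta})\,\sigma^2.
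\end{equation}
As $\E Y^2=1$, we get $\sigma\ge4\gamma$ for some $\gamma>0$ depending only on
$\beta$. Using $\E Y=0$ and then the Cauchy--Schwarz inequality,
\[
2\gamma\le\E\max(Y,0)\le\gamma+\sqrt{\P[Y>\gamma]}.
\]
Thus $\P[u\cdot X>\gamma]\ge\gamma^2$ for every unit vector $u$.

Now let $L=\{x:f(x)\ge\ell\}$. For $R\ge1$, splitting according to whether
$\|X\|>R$ gives $\P[X\notin L]\le3/R^2+\ell(2R)^3$. Choose $R$ and then
$\ell>0$, depending only on $\gamma$, so that this is less than $\gamma^2$.
Then $L$ meets every halfspace $\{x:u\cdot x>\gamma\}$ with $\|u\|=1$. Hence
no point $x$ with $\|x\|\le\gamma$ can be separated from $L$ by a hyperplane,
and every such $x$ lies in the convex hull of $L$. By Carath\'eodory's
theorem, $x$ is a convex combination of at most four points of $L$. Applying
the definition at most three times gives $f(x)\ge e^{-3\beta}\ell$. Take
$a=\min\{1,\gamma,e^{-3\beta}\ell\}$.
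\end{proof}

\begin{theorem}
\label{t:beta}
For every $\beta\ge0$, Theorems~\ref{t:passive} and~\ref{t:active} hold with
``log-concave'' replaced by ``$\beta$ log-concave'', and with constants that
depend only on $\beta$.
\end{theorem}

\begin{proof}
The derivation of (\ref{e:moments}) uses only (\ref{e:sets}) and
$0<\sigma<\infty$. So a zero-mean $\beta$ log-concave distribution has a finite
covariance matrix, and whitening it preserves $\beta$ log-concavity.
Lemma~\ref{l:floor.beta}, applied to the marginals, replaces
Lemma~\ref{l:floor}. In the proof of Lemma~\ref{l:wedge}(b), the midpoint
inequality acquires a factor $e^{-\beta}$, which multiplies $A$ by
$e^{2\beta}$. Log-concavity was used nowhere else.
\end{proof}

\section{Discussion and Open Questions}

Theorem~\ref{t:key} shows that two properties account for the absence of the
logarithm: the weight vectors that label an example correctly form a convex
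set, and the error grows linearly with the distance from the target. With
noisy labels, the averaging step gives only $N((v+h)/2)\le N(v)+N(h)$, which
is too weak when the noise rate is constant. It would be interesting to find
an equally short argument for exact ERM under Massart noise. Our active
learning bound also keeps the $\log\log(1/\epsilon)$ term of the original,
which comes from the union bound over rounds.

\appendix
\section{Additional Related Work}
\label{a:related}

\noindent{\bf Particular learning rules}~
\citet{BHMZ20} proved by sample compression that the maximum-margin separator
has sample complexity $O((d+\log(1/\delta))/\epsilon)$ under every
distribution. \citet{Zhi17} analyzed ERM over a finite net under log-concave
distributions, allowing noise. These results concern particular learning
rules, so they do not imply Theorem~\ref{t:passive}, which covers all
consistent separators at once.

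\smallskip
\noindent{\bf Other distributions}~
A guarantee for all consistent separators requires some assumption on the
distribution. \citet{KL26} show that for homogeneous separators the logarithm
can be removed under every distribution when $d=2$, but not in higher
dimensions. \citet{BZ17} extend the margin-based analysis to $s$-concave
distributions by generalizing the bound on the disagreement outside a band.

\end{document}
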